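# P-MATRICES THAT ARE NOT HIDDEN CONTRACTIONS IN ANY NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear complementarity problem of a hidden positive row diagonally dominant matrix can be rewritten as a contraction in the maximum norm. For a positive definite matrix the Euclidean norm works. It is shown that there are P-matrices for which no norm works. The result covers every stationary iteration built from linear operations and one absolute value per coordinate per step, with any amount of memory, the norm being independent of the right-hand side. There is a constant $\kappa$ such that, for infinitely many $n$ and a nonempty open set of $n\times n$ P-matrices, such an iteration is a contraction only if it has an irreducible implicit block of order at least $n-\kappa$. In contrast, every P-matrix admits an explicit diagonally scaled iteration that converges linearly.

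**Key words.** P-matrices, Diagonal dominance, Linear complementarity, Contractions, Matrix splittings.

**AMS subject classifications.** 15A60, 15B35, 65F10, 90C33.

## 1. Introduction and Terminology.

A real square matrix is a *P-matrix* if all its principal minors are positive. It is *positive row diagonally dominant* if each diagonal entry exceeds the sum of the absolute values of the other entries in its row. A matrix $A$ is *hidden positive row diagonally dominant* (*hprdd*) if $AC=B$ for two such matrices $B$ and $C$. Tsatsomeros [15] showed that hprdd matrices are P-matrices, and it was speculated that the converse might hold. Morris [10] gave a linear program that recognizes hprdd matrices and used it to find a positive definite matrix that is not hprdd.

The *linear complementarity problem* $\mathrm{LCP}(A,q)$ asks for $z,w\ge0$ with $w=Az+q$ and $z^Tw=0$. It has a unique solution for every $q$ exactly when $A$ is a P-matrix [5]. No polynomial algorithm is known for this class. Hidden dominance explains the uniqueness by a contraction. If $AC=B$ as above and $t>0$ is small, then
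$$x\mapsto x-t\min(Cx,\,Bx+q)$$
is a contraction in the $\ell_\infty$ norm, and its fixed point gives the solution $z=Cx$. Transposes of hprdd matrices lead in a similar way to $\ell_1$ contractions, and positive definite matrices to $\ell_2$ contractions.

The example in [10] is therefore still a hidden contraction, in a different norm. This leaves a more basic version of the question: is every P-matrix a hidden contraction in *some* norm? The question has gained algorithmic interest. Fixed points of contractions can now be approximated in polynomial time for $\ell_1$ [3] and for $\ell_p$ with $p$ even [6], and in quasipolynomial time for $\ell_\infty$ [14]. The piecewise linear contraction problem and the P-matrix LCP are known to belong to a common complexity class [7].

We show that the answer is no. We allow any stationary iteration that combines linear operations with one absolute value per coordinate per step. It may have any finite amount of memory and any preconditioners, and it may solve smaller complementarity problems exactly. Both the iteration and the norm may depend on $A$, but its coefficient matrices and the norm may not depend on $q$. We construct sparse matrices $A_0$ with entries $0,\pm1$ such that $A_0+\varepsilon I$ is a P-matrix for every $\varepsilon>0$. For every P-matrix close enough to $A_0$, an iteration of this kind is a contraction only if all but a bounded number of the coordinates lie in a single implicit block (Theorem 6.2). Thus the projected Jacobi, Gauss–Seidel and SOR methods [5] and the one-sweep modulus methods [1] all fail to be contractions, whatever their parameters and with or without momentum. We know of no earlier result that excludes all norms.

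The theorem is about contraction, not convergence. We also prove that every P-matrix has an explicit linearly convergent iteration (Theorem 7.1).

The proof of the main theorem has three steps. A contractive iteration yields a continuous path of matrices, all of which satisfy certain determinant inequalities. For $A_0$, these inequalities force the absence of certain directed paths. Finally, $A_0$ is so highly connected that its largest irreducible block cannot break up along the path of matrices.

We write $M[U,V]$ for a submatrix, $M[U]$ for $M[U,U]$, and $e_j$ for a standard basis vector. The *digraph* of $M$ has an arc $j\to i$ when $i\ne j$ and $m_{ij}\neq0$. The *components* of $M$ are the strong components of this digraph. The set of diagonal matrices with diagonal entries in $[-1,1]$ is $\mathcal D$. Those with diagonal entries $\pm1$ are *signature matrices*. Absolute values and minima of vectors are taken coordinatewise.

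## 2. The Iterations.

Put $v=z-w$, so that complementarity becomes $|v|=z+w$. If $I+A$ is nonsingular, then $\mathrm{LCP}(A,q)$ is equivalent to
$$v=S|v|+\tilde q,\qquad S=(I+A)^{-1}(I-A),\qquad \tilde q=-2(I+A)^{-1}q. \tag{2.1}$$
The matrices $A$ and $S=2(I+A)^{-1}-I$ have the same components.

For an index set $\theta$, let $\Sigma_\theta$ be the signature matrix that is $+1$ exactly on $\theta$. Let $C_\theta$ have the columns of $A$ on $\theta$ and the columns of $I$ elsewhere. Then
$$I-S\Sigma_\theta=2(I+A)^{-1}C_\theta,\qquad \det C_\theta=\det A[\theta]. \tag{2.2}$$

A *scheme* consists of real matrices $E,G,G',H,H',L$, where $L$ is $n\times n$ and $\det(I-L\Delta)>0$ for all $\Delta\in\mathcal D$. For each $q$ it defines a map $T_q$ on a state space $\mathbb R^p$ by
$$v=H\xi+L|v|+H'q,\qquad T_q(\xi)=E\xi+G|v|+G'q. \tag{2.3}$$
The dimension $p$ is arbitrary. By (2.1) and (2.2), the first equation is an LCP with the P-matrix $(I+L)^{-1}(I-L)$, so it determines $v$ uniquely.

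We call $L$ the *implicit part* of the scheme. Computing $v$ amounts to solving one LCP for each component of $L$, in order. The scheme is *explicit* if every component is a single vertex. The restriction to one nonlinear evaluation per coordinate is analogous to frugality in operator splitting [13].

A scheme is *contractive for $A$* if

1. for every $q$, the vector $v$ belonging to any fixed point of $T_q$ solves (2.1), and
2. there is a norm on $\mathbb R^p$ in which every $T_q$ is a contraction.

The following iterations are schemes.

*Row form.* Let $T_q(x)=x-X\min(Cx,ACx+q)$ with $X$ nonsingular. Take $v=Cx-ACx-q$ and $L=0$. This includes the iteration for hprdd matrices.

*Column form.* Let $T_q(v)=v-X(Av^+-v^-+q)$, where $v^\pm=(|v|\pm v)/2$ and $X$ is nonsingular. Again $L=0$. If $A^TC=B$ with $B$ and $C$ positive row diagonally dominant, then $X=tC^T$ gives an $\ell_1$ contraction for small $t$.

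*Splittings.* Let $A=B+B'$ with $B$ a P-matrix, and let $T_q(z)$ solve $\mathrm{LCP}(B,B'z+q)$. Here $L=(I+B)^{-1}(I-B)$, which has the same components as $B$. Diagonal and triangular $B$ give the projected Jacobi, Gauss–Seidel and SOR methods. If $A$ is positive definite, $B=t^{-1}I$ gives an $\ell_2$ contraction for small $t$.

*Modulus methods.* These take the absolute value of $x=\Omega_1z-\Omega_2w$, for positive diagonal $\Omega_1,\Omega_2$, instead of $v$. We have $x=Dv+D'|v|$ and $|x|=D'v+D|v|$, where $D,D'=(\Omega_1\pm\Omega_2)/2$. The change of variable is therefore absorbed by the diagonal implicit part $L=-D^{-1}D'$.

Relaxation, momentum and other linear uses of earlier iterates are obtained by enlarging the state.

## 3. A Necessary Condition.

Suppose that a scheme is contractive for the P-matrix $A$. For $\Delta\in\mathcal D$ put
$$R_\Delta=E+G\Delta(I-L\Delta)^{-1}H .$$
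Given a signature matrix $\Sigma$, choose $q$ so that the solution of (2.1) is $v=\Sigma(1,\dots,1)^T$. Near its fixed point, $T_q$ is affine with linear part $R_\Sigma$. Hence $\|R_\Sigma\|<1$.

Both $\det(I-L\Delta)$ and $\Delta\operatorname{adj}(I-L\Delta)$ are affine in each diagonal entry of $\Delta$, and the determinant is positive. It follows that $R_\Delta$ is a convex combination of the matrices $R_\Sigma$, so
$$\|R_\Delta\|<1\qquad\text{for all }\Delta\in\mathcal D. \tag{3.1}$$
In particular $\|E\|<1$, and we may define a continuous path
$$K(\zeta)=L+\sum_{k\ge1}\zeta^kHE^{k-1}G,\qquad 0\le\zeta\le1 .$$

At the fixed point of $T_q$ we have $\xi=(I-E)^{-1}(G|v|+G'q)$. Hence $v=K(1)|v|+J\tilde q$ for a matrix $J$ that does not depend on $q$. Every $v$ solves (2.1) for some $q$, so
$$v-K(1)|v|=J(v-S|v|)\qquad\text{for all }v.$$
Comparing odd and even parts gives $J=I$ and $K(1)=S$.

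For matrices $S$ and $K$ and a number $\pi\in[0,1]$, put $Y=S-K$ and
$$M_\pi(S,K)=\begin{bmatrix}S-\pi Y&\pi Y\\(1-\pi)Y&K+\pi Y\end{bmatrix}.$$
We say that $K$ is *compatible* with $S$ if
$$\det\big(I-M_\pi(S,K)\operatorname{diag}(\Delta_1,\Delta_2)\big)\ge0\quad\text{for all }\pi\in[0,1],\ \Delta_1,\Delta_2\in\mathcal D. \tag{3.2}$$
It is *strictly compatible* if all these inequalities are strict.

We claim that each $K=K(\zeta)$ is strictly compatible with $S$. The idea, familiar from Markov jump systems [4], is to switch at random between two linearizations. Let $\Pi$ be the $2\times2$ matrix with both rows equal to $(1-\pi,\pi)$, and let $P=\zeta I+(1-\zeta)\Pi$. Then $P$ is stochastic and $P^k=\Pi+\zeta^k(I-\Pi)$. Therefore
$$I\otimes L+\sum_{k\ge1}P^k\otimes HE^{k-1}G=\Pi\otimes S+(I-\Pi)\otimes K=M_\pi(S,K).$$

Suppose that $(v_1,v_2)=M_\pi(S,K)(x_1,x_2)$ with $x_a=\Delta_av_a$ for $a=1,2$. Define
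$$(\xi_1,\xi_2)=\sum_{k\ge1}(P^k\otimes E^{k-1}G)(x_1,x_2).$$
Then $v_a=H\xi_a+L\Delta_av_a$, and
$$\xi_a=\sum_{a'}p_{aa'}(E\xi_{a'}+Gx_{a'})=\sum_{a'}p_{aa'}R_{\Delta_{a'}}\xi_{a'} .$$
Taking the larger of $\|\xi_1\|$ and $\|\xi_2\|$ and using (3.1), we get $\xi_1=\xi_2=0$, and then $v_1=v_2=0$. So the determinant in (3.2) never vanishes. It equals $1$ at $\Delta_1=\Delta_2=0$, so it is always positive. This proves the following.

**THEOREM 3.1.** *If a scheme with implicit part $L$ is contractive for a P-matrix $A$, then $L$ is joined to $S=(I+A)^{-1}(I-A)$ by a continuous path of matrices that are strictly compatible with $S$.*

Neither the norm nor the amount of memory appears in the conclusion. Contraction was used only near fixed points, so the argument also applies to splittings that are contractions only on the nonnegative orthant. If $H$ has rank $n$, every sign pattern of $v$ occurs for each single $q$. In that case nothing is gained by letting the norm depend on $q$.

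We need the paths to stay bounded. For this we use a theorem of Rump [12, Theorem 5.5], restated in [9, Theorem 2.10]. Suppose that, for every signature matrix $\Sigma$, all real eigenvalues of $\Sigma M$ have modulus at most $1$. Then the product of the entries of $M$ along any cycle of length $\ell\ge 1$ has modulus at most $(3+2\sqrt2)^\ell$.

**LEMMA 3.2.** *Let $S_0$ be irreducible. The matrices $K$ that are strictly compatible with some $S$ in a small enough neighborhood of $S_0$ form a bounded set.*

*Proof.* Let $M=M_{1/2}(S,K)$. Its diagonal blocks are $(S+K)/2$ and its off-diagonal blocks are $(S-K)/2$. If $\Sigma M$ had a real eigenvalue $\mu$ with $|\mu|\ge1$, the diagonal matrix $\Sigma/\mu$ would violate strict compatibility. By Rump's theorem, the product of the entries of $M$ along a closed walk of length $\ell$ has modulus at most $6^\ell$.

Fix $i$ and $j$. Complete the step $j\to i$ to a closed walk of length at most $n$, using arcs of $S_0$. For each step $u\to u'$, one of the two numbers $(s_{u'u}\pm k_{u'u})/2$ has modulus at least $\frac12\max(|s_{u'u}|,|k_{u'u}|)$. Using these entries and going around twice gives a closed walk for $M$. Hence the product of the numbers $\max(|s_{u'u}|,|k_{u'u}|)$ over the original walk is at most $12^n$. The entries of $S$ on arcs of $S_0$ are bounded away from zero, so $k_{ij}$ is bounded. $\square$

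## 4. Paths of Opposite Sign.

Let $A_0$ have zero diagonal and satisfy $\det(I+A_0)>0$. Put $S_0=(I+A_0)^{-1}(I-A_0)$.

The *weight* of a path or cycle in the digraph of $A_0$ is the product of the entries of $-A_0$ along it. A path is *clean* if no arc leads from one of its vertices to an earlier one. Equivalently, its vertex set contains no cycle. A pair $(r,c)$ is *ambiguous* if there are two clean paths from $r$ to $c$ whose weights have opposite signs. Put
$$x_c=(I+A_0)e_c,\qquad y_r=(I+A_0)^Te_r .$$
Then $S_0x_c=(I-A_0)e_c$ and $S_0^Ty_r=(I-A_0)^Te_r$.

**LEMMA 4.1.** *Let $K$ be compatible with $S_0$, let $Y=S_0-K$, and let $(r,c)$ be ambiguous. Then the digraph of $K$ has no path, even of length zero, from the support of $Yx_c$ to the support of $Y^Ty_r$.*

*Proof.* Let $\theta$ be the vertex set of a clean path from $r$ to $c$ of weight $\omega$, and put $\Sigma=\Sigma_\theta$. In the order of the path, $A_0[\theta]$ is strictly lower triangular with nonzero subdiagonal. Thus $C_\theta$ has rank $n-1$, right null vector $v=(I-A_0)e_c$ and left null vector $e_r$. Computing the cofactor of entry $(r,c)$ gives $\operatorname{adj}C_\theta=\omega\,ve_r^T$. By (2.2),
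$$\operatorname{adj}(I-S_0\Sigma)=\gamma\omega\,vy_r^T,\qquad \gamma=2^{n-1}/\det(I+A_0)>0 .$$
Also $\Sigma v=x_c$, because $A_0e_c$ vanishes on $\theta$.

In (3.2) take $\Delta_1=\Sigma$, and let $\Delta_2=\Delta$ be close to $0$. The determinant is
$$\det\begin{bmatrix}I-S_0\Sigma+\pi Y\Sigma&-\pi Y\Delta\\-(1-\pi)Y\Sigma&I-K\Delta-\pi Y\Delta\end{bmatrix}.$$
The Schur complement of the lower right block is $I-S_0\Sigma+\pi Z\Sigma+O(\pi^2)$, where
$$Z=Y-Y\Delta(I-K\Delta)^{-1}Y.$$
So the determinant equals
$$\pi\,\gamma\omega\,\det(I-K\Delta)\;y_r^TZx_c+O(\pi^2).$$
It is nonnegative, and both signs of $\omega$ occur. Hence $y_r^TZx_c=0$ for all small $\Delta$. Subtract the equation for $\Delta=0$, and write $\alpha=Yx_c$ and $\beta=Y^Ty_r$. We obtain
$$\sum_{k\ge0}\beta^T\Delta(K\Delta)^k\alpha=0$$
as a power series in the diagonal entries $\delta_j$ of $\Delta$.

Suppose that $j_0\to\dots\to j_\ell$ is a shortest path from the support of $\alpha$ to the support of $\beta$. The coefficient of $\delta_{j_0}\cdots\delta_{j_\ell}$ is a sum over the orderings of these vertices that form such a path. By minimality, only $j_0$ lies in the support of $\alpha$, and no arc skips forward. So there is just one ordering, and the coefficient is nonzero. This is a contradiction. $\square$

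## 5. A Digraph on the Cylinder.

We need a limit of P-matrices that is highly connected and has many ambiguous pairs. We use a cylindrical grid with a few extra arcs. The sign rule is the classical one for sign-nonsingular matrices [2], and the grid is the one familiar from directed tree-width.

Fix
$$d=3000,\qquad m=d^2,\qquad \lambda=161d,\qquad b=9\lambda,$$
so that $b<m/2$. Let $h>2b$ be any integer, and put $n=hm$.

The vertices are the pairs $(i,t)$ with $1\le i\le h$ and $t\in\mathbb Z/m\mathbb Z$. Those with a given $i$ form *ring* $i$, and those with a given $t$ form *spoke* $t$. There are three kinds of arcs, each with an *advance*:

- ring arcs $(i,t)\to(i,t+1)$, of advance $1$;
- vertical arcs $(i,t)\to(i+1,t)$ for even $t$ and $(i+1,t)\to(i,t)$ for odd $t$, of advance $0$;
- long arcs $(i,t)\to(i,t+d)$ for $i\in\{1,h\}$ and $t$ a multiple of $d$, of advance $d$.

Let $A_0$ have this digraph and zero diagonal. Its entry on an arc is $+1$ if the arc arrives at spoke $0$ from another spoke, and $-1$ otherwise. Each row and each column has at most three nonzero entries.

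No arc jumps over spoke $0$. Hence two paths with the same ends have opposite weights if their total advances differ by $m$. The vertical arcs alone form no cycle, so the advance of a nontrivial closed walk is a positive multiple of $m$. In particular, every cycle visits spoke $0$.

The digraph can be drawn on a cylinder without crossings, with the long arcs above ring $h$ and below ring $1$. A simple closed curve on a cylinder winds at most once. So every cycle has advance $m$ and weight $-1$.

In the expansion of a principal minor, a cycle contributes the negative of its weight as a factor. All principal minors of $A_0$ are therefore nonnegative, and *$A_0+\varepsilon I$ is a P-matrix for every $\varepsilon>0$*. In particular $\det(I+A_0)>0$. The digraph is strongly connected, so $S_0$ is irreducible.

For $0\le t<m$, say that spoke $t$ lies in *sector* $\lfloor t/d\rfloor\in\mathbb Z/d\mathbb Z$. Call it *central* if its remainder modulo $d$ lies between $3$ and $d-3$.

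**LEMMA 5.1.** *The pair $r=(i,s)$, $c=(i',s')$ is ambiguous in each of the following cases.*

1. *$|i-i'|\ge12$.*
2. *Both spokes are central, and the sector of $c$ is neither the sector of $r$ nor the preceding one.*

*Proof.* In the first case, let $0\le j<m$ with $j\equiv s'-s$, and let $\ell$ be $j+m$ or $j+2m$. Walk from $r$ to $c$ with total advance $\ell$, using ring arcs and six vertical runs. Each run moves at least two rings toward ring $i'$. Place the runs on spokes of the required parity, within $1$ of the advances $\ell/7,\dots,6\ell/7$. They cut the walk into stretches of advance less than $m/2$.

Suppose that a vertex of the walk equals an earlier vertex or sends an arc to one. This produces a closed walk, so the advance between the two vertices is at least $m-d>m/2$. A whole run then lies between them, and their rings differ by at least two. This is impossible. Both choices of $\ell$ thus give clean paths, and their weights are opposite.

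In the second case it suffices to find clean paths whose advances differ by $m$. After a rotation by a multiple of $d$, we may assume that $r$ lies in sector $0$ and $c$ in sector $\sigma$, where $1\le\sigma\le d-2$.

The first path moves vertically to ring $i'$ on spoke $s$ or $s+1$, and then follows that ring to $c$. It avoids spoke $0$, so it is clean.

The second path has two parts.

- Part $X$ starts at $r$ and climbs to ring $h$ on spoke $s$ or $s+1$. It follows ring $h$ to spoke $d$, takes long arcs to spoke $(\sigma+1)d$, and takes one ring arc. It then descends to ring $1$ and follows that ring to $(1,0)$.
- The long arc from $(1,0)$ leads to $(1,d)$, where part $X'$ starts. It follows ring $1$, climbs to ring $i'$ on spoke $s'-1$ or $s'$, and ends at $c$.

The total advance is $s'-s+m$.

The vertices of $X'$ and their out-neighbors lie on spokes $d,\dots,(\sigma+1)d$. Each of them is on ring $1$ or $2$, or on one of the spokes $s'-1,s',s'+1$. Within that range of spokes, $X$ contains only vertices $(h,t)$ with $t$ a multiple of $d$. So $X'$ is disjoint from $X$ and sends no arc to it.

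Any cycle on $X\cup X'$ therefore lies within one part. The part $X'$ misses spoke $0$. The only vertex of $X$ on spoke $0$ is $(1,0)$, and it has no out-neighbor in $X$. Hence the second path is clean. $\square$

**LEMMA 5.2.** *If the vertex sets $\mathcal R$ and $\mathcal C$ each have more than $\lambda$ elements, then some pair in $\mathcal R\times\mathcal C$ is ambiguous.*

*Proof.* Suppose not. By the first case of Lemma 5.1, each set lies within $23$ rings. These rings have at most $23\cdot5d=115d$ vertices on noncentral spokes. So $\mathcal C$ has a vertex $c$ on a central spoke, and $\mathcal R$ has more than $46d$ such vertices. At most $23\cdot2d=46d$ of the latter lie in the sector of $c$ or the next one. Any of the others forms an ambiguous pair with $c$, by the second case. $\square$

A ring is *split* by a vertex set $U$ if it meets both $U$ and its complement $U^c$.

**LEMMA 5.3.** *If $\operatorname{rank}A_0[U,U^c]\le\lambda$, then at most $b$ rings are split by $U$. The other rings either all lie in $U$ or all lie in $U^c$.*

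*Proof.* Choose a nonzero entry of $A_0[U,U^c]$, delete the rows that are nonzero in its column, and repeat. Each step deletes at most nine nonzero entries. The chosen entries form the diagonal of a triangular submatrix. So at most $9\lambda=b$ arcs enter $U$.

Each split ring contains an entering arc. If one ring lay in $U$ and another in $U^c$, then each of the $m/2>b$ spokes of one parity would contain an entering arc. $\square$

## 6. P-matrices that are not hidden contractions.

Let $A_0$ be the matrix of Section 5. A large component can normally fall apart in a limit, because entries may tend to zero. For matrices compatible with $S_0$ this cannot happen.

**LEMMA 6.1.** *Let $K_\nu\to K$, where each $K_\nu$ is compatible with $S_0$ and has a component containing a ring. Then $K$ has a component containing at least $h-2b$ rings.*

*Proof.* Put $Y_\nu=S_0-K_\nu$. Pass to a subsequence along which the following do not depend on $\nu$: the digraph of $K_\nu$, its component $\Gamma$ containing a ring, and the supports of all the vectors $Y_\nu x_c$ and $Y_\nu^Ty_r$.

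In this digraph, let $U_0$ be the set of vertices from which $\Gamma$ can be reached, and let $V_0$ be the set of vertices reachable from $\Gamma$. Put
$$\mathcal C=\{c:\ Y_\nu x_c\text{ is nonzero on }U_0\},\qquad \mathcal R=\{r:\ Y_\nu^Ty_r\text{ is nonzero on }V_0\}.$$
Every vertex of $U_0$ reaches every vertex of $V_0$. By Lemma 4.1, no pair in $\mathcal R\times\mathcal C$ is ambiguous. By Lemma 5.2, one of the two sets has at most $\lambda$ elements.

Suppose first that $|\mathcal C|\le\lambda$. In the limit, no arc of $K$ enters $U_0$, and $Kx_c$ agrees with $(I-A_0)e_c$ on $U_0$ for all $c\notin\mathcal C$. Let $U\subseteq U_0$ be any set that no arc of $K$ enters. Then
$$K[U]\,(I+A_0)[U,\mathcal C^c]=(I-A_0)[U,\mathcal C^c].$$
Consider the matrix formed by stacking the rows of $I$ indexed by $U$ on the rows of $A_0$ indexed by $U$. By the last equation, its columns outside $\mathcal C$ have rank at most $|U|$. Its full rank is $|U|+\operatorname{rank}A_0[U,U^c]$. Therefore
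$$\operatorname{rank}A_0[U,U^c]\le|\mathcal C|\le\lambda,$$
and Lemma 5.3 applies to every such $U$.

The set $U_0$ is a union of components of $K$. Adding them in topological order gives a chain
$$\emptyset=W_0\subset W_1\subset\dots\subset W_k=U_0$$
of sets that no arc of $K$ enters. The last set contains a ring. Let $W_j$ be the first one that does. By Lemma 5.3, $W_j$ contains at least $h-b$ rings, while $W_{j-1}$ is disjoint from at least $h-b$ rings. So the component $W_j\setminus W_{j-1}$ contains at least $h-2b$ rings.

If $|\mathcal R|\le\lambda$, apply the same argument to the transposes, with $V_0$ in place of $U_0$. It gives $\operatorname{rank}A_0[U^c,U]\le\lambda$ for each $U\subseteq V_0$ that no arc of $K$ leaves. Lemma 5.3 is then applied to $U^c$. $\square$

We can now prove the main result. Put $\kappa=2bm$, which does not depend on $h$.

**THEOREM 6.2.** *For each $h>2b$, the matrix $A_0$ of order $n=hm$ has a neighborhood with the following property. If $A$ is a P-matrix in this neighborhood, then the implicit part of every contractive scheme for $A$ has a component with at least $n-\kappa$ vertices. In particular, no explicit scheme is contractive for $A$. This applies to $A=A_0+\varepsilon I$ for all sufficiently small $\varepsilon>0$.*

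*Proof.* Suppose not. Then there are P-matrices $A_\nu\to A_0$ with contractive schemes whose implicit parts $L_\nu$ have no component of $n-\kappa=(h-2b)m$ or more vertices. Let $S_\nu=(I+A_\nu)^{-1}(I-A_\nu)$, so that $S_\nu\to S_0$. Theorem 3.1 gives paths $K_\nu(\zeta)$ from $L_\nu$ to $S_\nu$. By Lemma 3.2, for large $\nu$ they all lie in one compact set.

Let $\mathcal A$ consist of the matrices in that set that are compatible with $S_0$. It is compact. Condition (3.2) is preserved under limits, so every limit point of a sequence $K_\nu(\zeta_\nu)$ lies in $\mathcal A$. Hence any neighborhood of $\mathcal A$ contains the whole path $K_\nu$ once $\nu$ is large.

Let $\mathcal A_1$ consist of the members of $\mathcal A$ that have a component containing a ring, and let $\mathcal A_0=\mathcal A\setminus\mathcal A_1$. The set $\mathcal A_1$ is open in $\mathcal A$, because a small perturbation destroys no arc. It is closed by Lemma 6.1. The same lemma, applied to a constant sequence, shows that each member of $\mathcal A_1$ has a component containing at least $h-2b$ rings.

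Choose disjoint open neighborhoods $\mathcal O_0$ and $\mathcal O_1$ of the compact sets $\mathcal A_0$ and $\mathcal A_1$. Take $\mathcal O_1$ so small that each of its members has all the arcs of some member of $\mathcal A_1$.

Since $S_0$ is irreducible, it lies in $\mathcal A_1$. For large $\nu$, the path $K_\nu$ lies in $\mathcal O_0\cup\mathcal O_1$ and has its end $S_\nu$ in $\mathcal O_1$. It is connected, so its other end $L_\nu$ lies in $\mathcal O_1$ as well. Then $L_\nu$ has a component with at least $(h-2b)m$ vertices, a contradiction. $\square$

The P-matrices form an open set, so the examples fill a nonempty open set. The first statement below is the failure of hidden dominance in every norm.

**COROLLARY 6.3.** *Let $A$ be a P-matrix as in Theorem 6.2, and fix any norm on $\mathbb R^n$.*

1. *For all $n\times n$ matrices $X$ and $C$, there is a matrix $M$, each row of which is the corresponding row of $C$ or of $AC$, such that $\|I-XM\|\ge1$.*
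2. *For every $n\times n$ matrix $X$, there is a matrix $M$, each column of which is the corresponding column of $I$ or of $A$, such that $\|I-XM\|\ge1$.*
3. *Let $A=B+B'$, where $B$ is a P-matrix whose components all have fewer than $n-\kappa$ vertices. Then for some $q$, the map taking $z$ to the solution of $\mathrm{LCP}(B,B'z+q)$ is not a contraction.*

*Proof.* If the first or second statement failed, $X$ would be nonsingular. The row form or the column form of Section 2 would then be a continuous piecewise affine map whose linear parts all have norm less than $1$. This would be an explicit contractive scheme. The third statement is Theorem 6.2 applied to a splitting. $\square$

## 7. Convergence without contraction.

Fisher and Fuller [8] showed that widely separated diagonal step sizes stabilize a matrix with positive leading principal minors. The same separation of time scales works for the complementarity problem. Thus Theorem 6.2 cannot be strengthened to a statement about divergence.

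**THEOREM 7.1.** *A matrix $A$ is a P-matrix if and only if there is a positive diagonal matrix $D$ such that, for each $q$, the iteration*
$$z\mapsto z-D\min(z,Az+q)$$
*converges to a limit independent of the starting point. For a P-matrix one may take $D=\operatorname{diag}(\delta,\delta^2,\dots,\delta^n)$ with any sufficiently small $\delta>0$. The convergence is then linear, with constants independent of $q$.*

*Proof.* The fixed points are the solutions of $\mathrm{LCP}(A,q)$. The stated convergence therefore gives unique solvability for all $q$, so $A$ is a P-matrix.

Conversely, let $A$ be a P-matrix and put $F(z)=\min(z,Az+q)$. Any difference $F(z)-F(\tilde z)$ equals $M(z-\tilde z)$, where each row of $M$ is a convex combination of the corresponding rows of $I$ and $A$. These matrices $M$ form a compact set of P-matrices. Below, $\gamma\ge1$ is a sufficiently large constant depending only on $A$.

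Let $z^{(k)}$ be the unique vector that agrees with $z$ after coordinate $k$ and satisfies $F_1=\dots=F_k=0$. It is a Lipschitz function of $z_{k+1},\dots,z_n$, uniformly in $q$. We have $z^{(0)}=z$, and $z^{(n)}$ is the solution $z^*$. Put $u_k=z_k-z^{(k)}_k$.

Apply Cramer's rule to $z^{(k-1)}-z^{(k)}$ and the leading $k\times k$ block of $M$. It gives
$$F_k(z^{(k-1)})=\mu_ku_k,\quad 1/\gamma\le\mu_k\le\gamma,\qquad \|z^{(k-1)}-z^{(k)}\|=O(|u_k|).$$
Thus $F_k(z)=\mu_ku_k+O(\sum_{j<k}|u_j|)$, and $\|u\|_1$ is within constant factors of $\|z-z^*\|$.

One step of the iteration changes $z_k$ by $-\delta^kF_k(z)$ and changes $z^{(k)}_k$ by $O(\delta^{k+1}\|u\|_1)$. For $\delta\le1/\gamma$, the new vector $u'$ therefore satisfies
$$|u_k'|\le(1-\delta^k/\gamma)|u_k|+\gamma\delta^k\sum_{j<k}|u_j|+\gamma\delta^{k+1}\|u\|_1 .$$
Put $\tau=1/(4\gamma^2)$, take $\delta\le\tau^{n+1}$, and let $\Phi(u)=\sum_k(\tau/\delta)^k|u_k|$. Summing gives
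$$\Phi(u')-\Phi(u)\le\Big(-\frac1\gamma+2\gamma\tau+\gamma\delta\tau^{-n}\Big)\sum_k\tau^k|u_k|\le-\frac{\delta^n}{4\gamma}\,\Phi(u).$$
So $\Phi$ decreases geometrically. $\square$

The same use of Cramer's rule shows that, for every P-matrix, $z_n\mapsto z_n-F_n(z^{(n-1)})/\gamma$ is a contraction of the real line. This is a contractive scheme whose implicit part has no component with more than $n-1$ vertices. The bound $n-\kappa$ in Theorem 6.2 is therefore best possible apart from the value of the constant.

Several questions remain. Our examples are very large, and the compactness argument gives no explicit $\varepsilon$. The smallest order of a P-matrix with no explicit contractive scheme is unknown. Theorem 6.2 says nothing about iterations that evaluate each absolute value several times per step, and it does not exclude a general polynomial-time reduction of the P-matrix LCP to a contraction problem. Finally, in the spirit of [10] and [11], it would be interesting to know which P-matrices do have an explicit contractive scheme.
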